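\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{notation}{Notation}
\newtheorem*{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\by}[2]{\overset{\text{(#1)}}{#2}}

\title{Parallel Submodular Maximization\\ via Capped Continuous Greedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chekuri and Quanrud \cite{cq} showed that the multilinear relaxation of a
monotone submodular function on $n$ elements, under $m$ packing
constraints, can be approximated to within $1-1/e-\eps$ in
$O(\log^2 m\log n/\eps^4)$ adaptive rounds. Ene, Nguyen and Vladu
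\cite{env} reduced this to $O(\log m\log(n/\eps)/\eps^2)$ rounds. We give a
short proof of the theorem, with $O(\log(n/\eps)/\eps^2)$ rounds for every
$m$.

The algorithm is continuous greedy with a fixed step size and one extra
rule: in a single step, no coordinate may grow by more than a factor of
$1+\eps$. The analysis is the usual one for continuous greedy, except that
each step competes with an optimal solution from which the coordinates at
their caps have been deleted. No coordinate is at its cap often, so the
deletions cost little. The same analysis covers a variant in which the
computation between queries also has polylogarithmic depth.
\end{abstract}

\section{Introduction}

Let $[n]=\{1,\dots,n\}$. A function $f:2^{[n]}\to\mathbb{R}_{\ge0}$ is
\emph{submodular} if
\[
  f(S\cup\{j\})-f(S)\ \ge\ f(U\cup\{j\})-f(U)
  \qquad\text{whenever } S\subseteq U \text{ and } j\notin U,
\]
and \emph{monotone} if all of these differences are nonnegative. Such a
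function can be maximized to within a factor of $1-1/e$ by the greedy
algorithm under a cardinality constraint \cite{nwf}. For richer
constraints, one maximizes the multilinear extension $F$ of $f$ by the
continuous greedy algorithm \cite{v,ccpv} and then rounds.

Both algorithms make a long chain of queries, each depending on the last.
Balkanski and Singer \cite{bs} asked how short this chain can be. An
algorithm uses $r$ \emph{adaptive rounds} if it asks its queries in $r$
batches, choosing each batch from the answers to earlier batches only. For
a cardinality constraint, $O(\log n/\eps^2)$ rounds give a ratio of
$1-1/e-\eps$ \cite{brs,en}. Chekuri and Quanrud \cite{cq} treated the more
general problem
\begin{equation}
  \text{maximize } F(x) \text{ over }
  P=\{x\in[0,1]^n : Ax\le\ones\},
  \tag{\textsf{Pack-ML}}\label{pack}
\end{equation}
where $A\in[0,1]^{m\times n}$. Their main theorem is a
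$(1-1/e-\eps)$-approximation in $O(\log^2m\log n/\eps^4)$ rounds. Given
oracles for $F$ and its gradient $F'$, their algorithm is deterministic and
makes $n\,\mathrm{poly}(\log n,1/\eps)$ queries. Given an oracle for $f$
alone, it succeeds with high probability and makes
$n^2\,\mathrm{poly}(\log n,1/\eps)$ queries. Ene, Nguyen and Vladu
\cite{env} gave a second proof, the simplest earlier one that we know, with
$O(\log m\log(n/\eps)/\eps^2)$ rounds.

\paragraph{Our Contribution:}
We give a simpler proof of the theorem of \cite{cq}, in the following
stronger form. Here $\opt$ is the optimum value of \eqref{pack}. We take
$m,n\ge2$ so that the logarithms are positive.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1/2]$ there is an algorithm for \eqref{pack} with
these guarantees.
\begin{itemize}
\item It returns $x\in P$ with $F(x)\ge(1-1/e-\eps)\opt$.
\item It uses $O(\log(n/\eps)/\eps^2)$ adaptive rounds.
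\item With an oracle for $F'$ it is deterministic. It asks for
  $O(n\log(n/\eps)/\eps^2)$ partial derivatives and no values of $F$.
\item With an oracle for $f$ alone it is randomized and makes
  $O(n^2\log^2(n/\eps)/\eps^4)$ queries. The approximation ratio holds with
  high probability. Feasibility and the bounds on rounds and queries hold
  on every run.
\end{itemize}
\end{theorem}

Since $\log(n/\eps)=O(\eps^{-1}\log n)$, each bound is within the
corresponding bound of \cite{cq}. The algorithm solves one linear program
between consecutive rounds. The algorithms of \cite{cq,env} do only easily
parallelized work between rounds, and a short additional argument recovers
this feature.

\begin{theorem}\label{thm:parallel}
All the guarantees of Theorem~\ref{thm:main} are attained by an algorithm
with $O(\log m\log(n/\eps)/\eps^3)$ iterations. Apart from obtaining the
gradient, an iteration consists of two matrix-vector products, one sort,
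and a constant number of entrywise operations and prefix sums.
\end{theorem}

This iteration count is also within the bound of \cite{cq}. It exceeds that
of \cite{env} by a factor of $1/\eps$, while the adaptivity is smaller than
theirs by a factor of $\log m$.

\begin{remark}
The proof of Theorem~\ref{thm:main} never looks at $A$. It applies to any
compact, convex, down-closed $P\subseteq[0,1]^n$ that contains the unit
vectors. In particular it gives $O(\log(n/\eps)/\eps^2)$ rounds of queries
to $f$ for a matroid polytope. The bounds in
\cite{brs-matroid,cq-matroid,env} for that case are of order
$\log^2n/\eps^3$ when the rank is large.
\end{remark}

\subsection{Technical overview}

Continuous greedy repeatedly finds the point $v\in P$ that maximizes
$\ip{F'(x)}{v}$ and moves from $x$ to $x+\delta v$. Its analysis rests on
two facts. First, $v$ is at least as good a direction as an optimal
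solution $z$. Second, the gradient predicts the gain of the step. It is the
second fact that ordinarily forces $\delta$ to be polynomially small.

We add the \emph{cap} $\delta v\le\eps x$ to the linear program that
defines $v$. The second fact then holds for every $\delta$, provided that
we measure the gain at $x/(1+\eps)$. The first fact is lost, because $z$
may violate the cap. However, let $S$ be the set of coordinates where the
cap is tight. Then $v$ is still at least as good as $z$ with the
coordinates in $S$ deleted, because moving slightly from $v$ toward that
point violates no cap. A coordinate grows by a factor of $1+\eps$ whenever
it lies in $S$, which can happen only $L=O(\log(n/\eps)/\eps)$ times. Over
$L/\eps$ steps, each coordinate of $z$ is therefore missing for at most an
$\eps$-fraction of the time. By submodularity this costs at most
$\eps\,\opt$.

Several ingredients are borrowed. Growing coordinates geometrically from a
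small start, and counting how often they can grow, comes from parallel
algorithms for positive LPs \cite{ln,young} and is used in both
\cite{cq} and \cite{env}. Pairing a multiplicative step with the gradient
at a point $1+\eps$ times larger is due to Ene, Nguyen and Vladu
\cite{env}. Our potential $\Phi$ is their device in rescaled form, and
their matroid algorithm also limits each increment to $\eps x$. The
variant for Theorem~\ref{thm:parallel} merges the constraints into a single
weighted constraint, as in \cite{young,cjv,cq}.

What we add is to optimize over the capped polytope and to compare with the
punctured optimum (Lemmas~\ref{lem:exchange} and~\ref{lem:sum}). This
removes the need to bound the length of a threshold-driven loop, which is
the main work in the earlier proofs. In \cite{cq} that bound involves
phases for the threshold and the weights, a line search, and a non-monotone
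potential. The packing algorithm of \cite{env} guesses $\opt$, uses the
update of \cite{mrwz} with a second-order estimate for the softmax, and
bounds its iterations by a global argument in two parts. Their matroid
algorithm uses epochs, gradient buckets, tight sets, and an exchange
argument specific to polymatroids. The proof of Theorem~\ref{thm:main} has
no threshold, weights, line search or guess of $\opt$, and its number of
steps is fixed in advance.

\paragraph{Organization:}
Section~\ref{sec:background} proves three standard facts about $F$.
Section~\ref{sec:main} contains the whole proof of Theorem~\ref{thm:main}.
Section~\ref{sec:parallel} proves Theorem~\ref{thm:parallel}, and can be
skipped by a reader who cares only about adaptivity.

\section{Submodular functions and the multilinear extension}
\label{sec:background}

\begin{notation}
Vectors are compared coordinatewise. For $S\subseteq[n]$, the vector
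$x\wedge S$ agrees with $x$ on $S$ and is zero elsewhere. We write
$x\setminus S=x-x\wedge S$ and $x(S)=\sum_{j\in S}x_j$. A superscript $t$
on a vector indexes iterations. We fix $\eps\in(0,1/2]$ and a point
$z\in P$ with $F(z)=\opt$. We assume $\opt>0$, since otherwise every
feasible point is optimal.
\end{notation}

\begin{definition}
For $x\in[0,1]^n$, let $R\sim x$ be a random set that contains each $j$
independently with probability $x_j$. The \emph{multilinear extension} of
$f$ is $F(x)=\mathbb{E}[f(R)]$.
\end{definition}

The function $F$ is nonnegative and affine in each coordinate, with
\begin{equation}\label{eq:partial}
  F'_j(x)=\mathbb{E}_{R\sim x}\bigl[f(R\cup\{j\})-f(R\setminus\{j\})\bigr].
\end{equation}
If $x\le y$, then samples from $x$ and $y$ can be coupled so that the first
is contained in the second. As $f$ is monotone and submodular, we obtain
\begin{equation}\label{eq:dr}
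  F'(x)\ \ge\ F'(y)\ \ge\ 0\qquad\text{whenever } x\le y .
\end{equation}
In particular, $F$ is monotone, and it is concave along nonnegative
directions. The first two parts of the next lemma are familiar from
continuous greedy \cite{v,ccpv}. The third is the usual argument that
submodular functions are fractionally subadditive (see \cite{feige}).

\begin{lemma}\label{lem:basic}
Let $x,w\in[0,1]^n$.
\begin{enumerate}
\item (Scaling) $F(\theta x)\ge\theta F(x)$ for all $\theta\in[0,1]$.
\item (Gradient bound) $\ip{F'(x)}{w}\ge F(w)-F(x)$.
\item (Deletion) There is a vector $c\ge0$ with $c([n])\le\opt$ such that
  $F(z\setminus S)\ge\opt-c(S)$ for all $S\subseteq[n]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part holds because $\theta\mapsto F(\theta x)$ is concave and
$F(0)\ge0$. For the second, let $x\vee w$ be the coordinatewise maximum.
Then
\[
  F(w)-F(x)\by{a}{\le}F(x\vee w)-F(x)
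  \by{b}{\le}\ip{F'(x)}{x\vee w-x}\by{c}{\le}\ip{F'(x)}{w}
\]
by (a) monotonicity, (b) concavity along $x\vee w-x\ge0$, and (c)
$F'(x)\ge0$.

For the third, let
$c_j=F(z\wedge[j])-F(z\wedge[j-1])=z_jF'_j(z\wedge[j-1])$. These numbers
are nonnegative and sum to $F(z)-F(0)\le\opt$. Pass from $z\setminus S$ to
$z$ by restoring the coordinates of $S$ in increasing order. Just before
$j$ is restored, the current point $y$ satisfies $y\ge z\wedge[j-1]$. By
\eqref{eq:dr}, restoring $j$ raises $F$ by $z_jF'_j(y)\le c_j$.
\end{proof}

\section{Parallel maximization over a down-closed polytope}
\label{sec:main}

In this section we prove Theorem~\ref{thm:main} by analyzing the algorithm
\texttt{capped-greedy} of Figure~\ref{fig:capped}. We obtain a ratio of
$1-1/e-O(\eps)$, which suffices after dividing $\eps$ by a constant.

\begin{figure}[ht]
\begin{framed}
\ttfamily\raggedright
\underline{capped-greedy($F$,$P$,$\eps$)}
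\begin{enumerate}
\item $T\gets\lceil\eps^{-1}\log_{1+\eps}(n/\eps)\rceil$,\quad
  $\delta\gets(1-\eps)/T$,\quad $x^0\gets(\eps/n)\ones$
\item for $t=0,\dots,T-1$
  \begin{enumerate}
  \item $g\gets F'(x^t)$
  \item choose $v^t$ maximizing $\ip{g}{v}$ s.t.\ $v\in P$ and
    $\delta v\le\eps x^t$
  \item $x^{t+1}\gets x^t+\delta v^t$
  \end{enumerate}
\item return $x^T$
\end{enumerate}
\end{framed}
\caption{Continuous greedy with a cap on the growth of each coordinate.}
\label{fig:capped}
\end{figure}

\subsection{Feasibility}

Let $S_t=\{j:\delta v^t_j=\eps x^t_j\}$ be the set of coordinates whose cap
is tight in iteration $t$. The first lemma holds no matter which vectors
$g$ are used.

\begin{lemma}\label{lem:feasible}
Every $x^t$ lies in $P$, and each $j$ belongs to at most $\eps T$ of the
sets $S_t$.
\end{lemma}

\begin{proof}
The convex set $P$ contains $0$ and the unit vectors, hence also $\ones/n$.
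So it contains $x^t=\eps(\ones/n)+\delta\sum_{s<t}v^s$, where the
coefficients sum to at most $1$. Coordinate $j$ starts at $\eps/n$, never
decreases, and never exceeds $1$. It is multiplied by $1+\eps$ whenever
$j\in S_t$, so this happens at most $\log_{1+\eps}(n/\eps)\le\eps T$ times.
\end{proof}

\subsection{Approximation ratio}

The central observation is that the capped direction beats $z$ once the
tight coordinates are deleted from $z$. In this section we need only the
case $Q=P$.

\begin{lemma}\label{lem:exchange}
Let $Q\supseteq P$ be convex and let $u\ge0$. Suppose that $v$ maximizes
$\ip{g}{\cdot}$ over $\{w\in Q:w\le u\}$, and let $S=\{j:v_j=u_j\}$. Then
$\ip{g}{v}\ge\ip{g}{z\setminus S}$.
\end{lemma}

\begin{proof}
Since $P$ is down-closed, $z\setminus S\in Q$. Hence
$w=(1-\theta)v+\theta(z\setminus S)$ lies in $Q$ for $\theta\in[0,1]$. For
$j\in S$ we have $w_j=(1-\theta)u_j\le u_j$. For $j\notin S$ we have
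$v_j<u_j$. Thus $w\le u$ for small enough $\theta>0$, and then
$\ip{g}{v}\ge\ip{g}{w}$. This rearranges to the claim.
\end{proof}

We measure progress by the potential
\[
  \Phi(x)=(1+\eps)\,F\!\left(\frac{x}{1+\eps}\right).
\]
Scaling and monotonicity give $F\le\Phi\le(1+\eps)F$. The reason for using
$\Phi$ is that the gradient of $F$ never overestimates the gain in $\Phi$
from a capped step.

\begin{lemma}\label{lem:gain}
If $y\le x\le x'\le(1+\eps)y$ for points $y,x,x'\in[0,1]^n$, then
$\Phi(x')-\Phi(x)\ge\ip{F'(y)}{x'-x}$.
\end{lemma}

\begin{proof}
Every $w$ on the segment from $x$ to $x'$ has $w/(1+\eps)\le y$. So
$\Phi'(w)=F'(w/(1+\eps))\ge F'(y)$ by \eqref{eq:dr}. Integrate along the
segment.
\end{proof}

In each iteration of \texttt{capped-greedy} we therefore have
\begin{equation}\label{eq:step}
\begin{aligned}
  \frac{\Phi(x^{t+1})-\Phi(x^t)}{\delta}
  &\by{a}{\ge}\ip{F'(x^t)}{v^t}
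  \by{b}{\ge}\ip{F'(x^t)}{z\setminus S_t}\\
  &\by{c}{\ge}F(z\setminus S_t)-F(x^t)
  \by{d}{\ge}F(z\setminus S_t)-\Phi(x^t)
\end{aligned}
\end{equation}
by (a) Lemma~\ref{lem:gain} with $y=x^t$, (b) Lemma~\ref{lem:exchange} with
$u=\eps x^t/\delta$, (c) the gradient bound, and (d) $F\le\Phi$.

This is the usual inequality for continuous greedy, with $z\setminus S_t$
in place of $z$. It remains to sum it. The error term $\beta$ in the next
lemma is needed only when gradients are sampled.

\begin{lemma}\label{lem:sum}
Let $x^0,\dots,x^K\in[0,1]^n$, $\delta=(1-\eps)/K$, and $\beta\ge0$.
Suppose that each $j$ belongs to at most $\eps K$ of the sets
$S_0,\dots,S_{K-1}$, and that for all $t<K$,
\[
  \Phi(x^{t+1})-\Phi(x^t)\ \ge\
  \delta\bigl(F(z\setminus S_t)-\Phi(x^t)-\beta\,\opt\bigr).
\]
Then $F(x^K)\ge(1-1/e-3\eps-\beta)\opt$.
\end{lemma}

\begin{proof}
Let $D_t=\opt-\Phi(x^t)$. By the deletion bound of Lemma~\ref{lem:basic},
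\[
  D_{t+1}\le(1-\delta)D_t+\delta\,c(S_t)+\delta\beta\,\opt .
\]
Hence
\[
  D_K\by{a}{\le}(1-\delta)^K\opt+\delta\sum_{t<K}c(S_t)+\beta\,\opt
  \by{b}{\le}\bigl(e^{\eps-1}+\eps+\beta\bigr)\opt
\]
by (a) unrolling the recurrence from $D_0\le\opt$, and (b)
$\sum_tc(S_t)\le\eps K\,c([n])\le\eps K\,\opt$. Since
$e^{\eps-1}\le1/e+\eps$, we get $\Phi(x^K)\ge(1-1/e-2\eps-\beta)\opt$.
Finally, $F\ge\Phi/(1+\eps)\ge(1-\eps)\Phi$.
\end{proof}

By Lemma~\ref{lem:feasible} and \eqref{eq:step}, the lemma applies with
$K=T$ and $\beta=0$. Thus $F(x^T)\ge(1-1/e-3\eps)\opt$.

\subsection{Iteration count}

The loop runs exactly $T=O(\log(n/\eps)/\eps^2)$ times, and each iteration
asks for $n$ partial derivatives in one batch. This proves the first three
items of Theorem~\ref{thm:main}.

\subsection{Oracle complexity with respect to $f$}
\label{sec:sampling}

Now suppose that only $f$ can be queried. In place of $F'(x)$, we let $g$
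be the empirical version of \eqref{eq:partial} over
\[
  r=\bigl\lceil3n\eps^{-2}\ln(2n^{k+1}T)\bigr\rceil
\]
fresh independent samples $R\sim x$, where $k\ge1$ is any constant. A
sample costs $n+1$ queries, and all queries for one estimate form one
batch. So there are still exactly $T$ rounds, with
$Tr(n+1)=O(n^2\log^2(n/\eps)/\eps^4)$ queries in total. The output is
always feasible by Lemma~\ref{lem:feasible}.

\begin{lemma}\label{lem:sample}
Fix $x\in[0,1]^n$. With probability at least $1-n^{-k}/T$, the estimate $g$
of $F'(x)$ has the following property. For all $v\in[0,1]^n$ and $w\in P$
with $\ip{g}{v}\ge\ip{g}{w}$,
\[
  \ip{F'(x)}{v}\ \ge\ F(w)-F(x)-4\eps\,\opt .
\]
\end{lemma}

\begin{proof}
We use the following Chernoff bound \cite[Theorem 2.3]{mcd}. If $X$ is a
sum of independent $[0,1]$-valued variables and has mean $\mu$, then
$\Pr[|X-\mu|\ge s]\le2\exp(-s^2/(2\mu+s))$ for all $s>0$. When
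$s\ge\eps\mu$, this is at most $2\exp(-\eps s/3)$.

Each sampled difference in \eqref{eq:partial} lies between $0$ and
$f(\{j\})$, and $f(\{j\})\le\opt$ because the unit vectors are feasible.
Apply the bound to $X=rg_j/\opt$ with $s=\eps\mu+\eps r/n$, and take a
union bound over $j$. Except with probability
$2n\exp(-\eps^2r/(3n))\le n^{-k}/T$, we have
\[
  |g_j-F'_j(x)|\le\eps F'_j(x)+\eps\,\opt/n\qquad\text{for all } j.
\]
In that event,
\[
  (1+\eps)\ip{F'(x)}{v}+\eps\,\opt\ \ge\ \ip{g}{v}\ \ge\ \ip{g}{w}
  \ \ge\ (1-\eps)\ip{F'(x)}{w}-\eps\,\opt .
\]
Dividing by $1+\eps$ gives
$\ip{F'(x)}{v}\ge(1-2\eps)\ip{F'(x)}{w}-2\eps\,\opt$. The claim follows
from the gradient bound and $F(w)-F(x)\le\opt$.
\end{proof}

Apply the lemma in each round, conditioned on the earlier rounds. With
probability at least $1-n^{-k}$, all $T$ estimates have the stated
property. Lemma~\ref{lem:exchange} gives
$\ip{g}{v^t}\ge\ip{g}{z\setminus S_t}$, so the property replaces steps (b)
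and (c) of \eqref{eq:step} at a loss of $4\eps\,\opt$. Lemma~\ref{lem:sum}
with $\beta=4\eps$ yields $F(x^T)\ge(1-1/e-7\eps)\opt$. This completes the
proof of Theorem~\ref{thm:main}.

\section{Parallel implementation for packing constraints}
\label{sec:parallel}

We now remove the linear program and prove Theorem~\ref{thm:parallel}.
Lemma~\ref{lem:exchange} lets us optimize over any convex set containing
$P$. We choose a set defined by a single knapsack constraint, so that
sorting finds the best direction.

We may assume $A\ne0$, since otherwise $\ones$ is optimal. Let
$q=\lceil\log_{1+\eps}m\rceil\ge2$, and define $\eta>0$ by
$(1+\eta)^q=1+\eps$. We track the constraints through
$\Psi(x)=\|Ax\|_q$. At a point $x$ with positive coordinates, its gradient
is
\begin{equation}\label{eq:psi}
  \Psi'(x)=A^{\top}\left(\frac{Ax}{\Psi(x)}\right)^{q-1},
\end{equation}
where the power is taken entrywise. The algorithm, given in
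Figure~\ref{fig:parallel}, takes $q$ small steps for each gradient of $F$
that it requests.

\begin{figure}[ht]
\begin{framed}
\ttfamily\raggedright
\underline{capped-greedy-packing($F$,$A$,$\eps$)}
\begin{enumerate}
\item $T\gets\lceil\eps^{-1}\log_{1+\eps}(n/\eps)\rceil$,\quad
  $K\gets qT$,\quad $\delta\gets(1-\eps)/K$,\quad $x^0\gets(\eps/n)\ones$
\item for $t=0,\dots,K-1$
  \begin{enumerate}
  \item if $q$ divides $t$ then $g\gets F'(x^t)$
  \item $Q_t\gets\{v\in[0,1]^n:\ip{\Psi'(x^t)}{v}\le1+\eps\}$
  \item choose $v^t$ maximizing $\ip{g}{v}$ s.t.\ $v\in Q_t$ and
    $\delta v\le\eta x^t$
  \item $x^{t+1}\gets x^t+\delta v^t$
  \end{enumerate}
\item return $\hat x=x^K/(1+\eps)^2$
\end{enumerate}
\end{framed}
\caption{A variant in which each direction solves a fractional knapsack
problem.}
\label{fig:parallel}
\end{figure}

\subsection{Feasibility}

\begin{lemma}\label{lem:packing}
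Every $Q_t$ contains $P$, every $x^t$ lies in $[0,1]^n$, and $\hat x\in P$.
\end{lemma}

\begin{proof}
For $w\in P$ we have
\[
  \ip{\Psi'(x^t)}{w}\by{a}{\le}\Psi(w)\by{b}{\le}m^{1/q}\by{c}{\le}1+\eps
\]
by (a) \eqref{eq:psi} and H\"older's inequality, (b) $Aw\le\ones$, and (c)
the choice of $q$. So $P\subseteq Q_t$. Since every $v^t$ lies in
$[0,1]^n$, we also have $0\le x^t\le(\eps/n+\delta K)\ones\le\ones$.

Every $x$ on the segment from $x^t$ to $x^{t+1}$ satisfies
$Ax\le(1+\eta)Ax^t$ and $\Psi(x)\ge\Psi(x^t)$. By \eqref{eq:psi} and the
choice of $\eta$, this gives $\Psi'(x)\le(1+\eps)\Psi'(x^t)$. Integrating,
\[
  \Psi(x^{t+1})-\Psi(x^t)\le(1+\eps)\,\delta\ip{\Psi'(x^t)}{v^t}
  \le(1+\eps)^2\delta .
\]
Since $\ones/n\in P$, we start from $\Psi(x^0)\le\eps(1+\eps)$. Hence
$\|Ax^K\|_\infty\le\Psi(x^K)\le(1+\eps)^2(\eps+\delta K)=(1+\eps)^2$, and
$\hat x\in P$.
\end{proof}

As before, feasibility does not depend on the vectors $g$.

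\subsection{Approximation ratio}

\begin{lemma}\label{lem:packing-apx}
With exact gradients, $F(\hat x)\ge(1-1/e-5\eps)\opt$. With the estimates
of Section~\ref{sec:sampling}, $F(\hat x)\ge(1-1/e-9\eps)\opt$ with
probability at least $1-n^{-k}$.
\end{lemma}

\begin{proof}
Let $S_t=\{j:\delta v^t_j=\eta x^t_j\}$. Coordinate $j$ increases within
$[\eps/n,1]$ and is multiplied by $1+\eta$ whenever $j\in S_t$. So $j$
belongs to at most $\log_{1+\eta}(n/\eps)=q\log_{1+\eps}(n/\eps)\le\eps K$
of these sets.

Let $\beta=0$ if the gradients are exact. If they are sampled, let
$\beta=4\eps$ and assume that all $T$ estimates have the property of
Lemma~\ref{lem:sample}, as they do with probability at least $1-n^{-k}$.
Fix $t$, and let $y$ be the point at which the current $g$ was computed. At
most $q$ steps lead from $y$ to $x^{t+1}$, so
$y\le x^t\le x^{t+1}\le(1+\eta)^qy=(1+\eps)y$. Since $P\subseteq Q_t$,
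Lemma~\ref{lem:exchange} gives $\ip{g}{v^t}\ge\ip{g}{z\setminus S_t}$.
Therefore
\begin{align*}
  \frac{\Phi(x^{t+1})-\Phi(x^t)}{\delta}
  \by{a}{\ge}\ip{F'(y)}{v^t}
  &\by{b}{\ge}F(z\setminus S_t)-F(y)-\beta\,\opt\\
  &\by{c}{\ge}F(z\setminus S_t)-\Phi(x^t)-\beta\,\opt
\end{align*}
by (a) Lemma~\ref{lem:gain}, (b) the preceding inequality with either the
gradient bound or Lemma~\ref{lem:sample}, and (c)
$F(y)\le F(x^t)\le\Phi(x^t)$. Lemma~\ref{lem:sum} gives
$F(x^K)\ge(1-1/e-3\eps-\beta)\opt$, and scaling gives
$F(\hat x)\ge(1-2\eps)F(x^K)$.
\end{proof}

\subsection{Iteration count and oracle calls}

The algorithm requests $T$ gradients of $F$, so its adaptivity and query
counts are those of Section~\ref{sec:main}. It has
$K=qT=O(\log m\log(n/\eps)/\eps^3)$ iterations. In each one, we compute
$p=\Psi'(x^t)$ from \eqref{eq:psi} with two matrix-vector products. We then
solve a fractional knapsack problem with profits $g\ge0$, sizes $p\ge0$,
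capacity $1+\eps$, and upper bounds $\min\{1,\eta x^t_j/\delta\}$. To do
so, sort the coordinates by decreasing $g_j/p_j$, placing those with
$p_j=0$ first, and fill them in this order. A prefix sum locates the point
where the capacity runs out. Counting real arithmetic and powers at unit
cost, an iteration takes polylogarithmic depth, and its work is nearly
linear in $m+n$ plus the number of nonzeros of $A$. Together with
Lemmas~\ref{lem:packing} and~\ref{lem:packing-apx}, applied with $\eps/9$
in place of $\eps$, this proves Theorem~\ref{thm:parallel}.

\end{document}
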